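# Tight Approximation Bounds for Task Cascades under the Parameterized Inapproximability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A task cascade classifies documents by passing them through a sequence of cheap LLM tasks and sending the unresolved ones to an expensive oracle. Shankar, Zeighami, and Parameswaran showed that finding the cheapest cascade that meets an accuracy target is NP-hard. They proposed a greedy algorithm modeled on the 4-approximation for Min Sum Set Cover, without a guarantee on its cost.

We determine how far that algorithm can be improved. Suppose that each task costs 1, the oracle costs $R$, and the target $\alpha\in(1/2,1)$ is fixed. Against the cheapest cascade with error at most $\epsilon\le1-\alpha$, the greedy algorithm has ratio $O(R/\log\min\{R,1/\epsilon\})$. We prove a matching lower bound under the randomized Parameterized Inapproximability Hypothesis (PIH), even for running times $f(R,\epsilon)\cdot\mathrm{poly}(\text{input size})$. Under PIH, the best ratio is therefore $\Theta(R/\log R)$ against error-free cascades and $\Theta(R)$ against cascades with the same target. Sending every document to the oracle already achieves $R$. For these running times the hypothesis is also necessary: if its search form fails, ratio 6 is achievable against error-free cascades.

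## 1 Introduction

Data systems now let users classify a column of documents by writing an instruction for a large language model (LLM). The best model, called the *oracle*, is expensive. Shankar, Zeighami, and Parameswaran [1] reduce the expense with a *task cascade*: a sequence of cheap tasks, each of which either answers or passes the document on. A task need not ask the user's question, and its accuracy can depend on what ran before it.

**Example 1 (Lease Review).** An analyst wants to know which leases allow pets. One task answers False if the lease prohibits animals. Another answers True if the lease mentions animals at all. The second task makes many errors on the whole collection, but it may make none on the leases that the first task leaves behind.

Given a pool of such tasks, an optimizer must find a cheap sequence that agrees with the oracle on at least an $\alpha$ fraction of the documents.

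**Prior Work and Limitations.** In [1], this problem is shown to be NP-hard by a reduction from Min Sum Set Cover (MSSC), whose optimal approximation ratio is 4 [2]. Streeter [3] proves that cascades are NP-hard to approximate within any factor below 4. He also gives a 4-approximation, against cascades whose stages are accurate on every set of remaining documents that his algorithm encounters. Both hardness proofs use tasks that never give a wrong answer, and the approximation excludes the second task of Example 1. It remained open whether a constant ratio is possible when accuracy depends on order and the oracle's price is a parameter.

**Order-Dependent Accuracy Is the Obstacle.** A task that resolves few documents can make a second task safe, which can make a larger third task safe, and so on. Coverage can double at every step. After $O(\log R)$ steps, a chain that began with tasks too narrow to be worth running can resolve the whole collection. We show that such chains can be hidden from every efficient optimizer.

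**Challenges.** The hidden chain has $O(\log R)$ tasks, but the optimizer can afford about $R$ tasks. A reduction must therefore defeat cascades that are exponentially longer than the intended one. It must also defeat cascades that err on a constant fraction of the documents, although the intended cascade makes no errors.

Our results concern unit-cost tasks, an oracle of cost $R$, and a fixed target $\alpha\in(1/2,1)$. We compare with the cheapest cascade of error at most $\epsilon\le 1-\alpha$, and write $\Lambda=\min\{R,1/\epsilon\}$. Our contributions are:

1. Under randomized PIH, every efficient optimizer has ratio $\Omega(R/\log\Lambda)$ (Theorem 1). This holds even if it may retune thresholds, and even for pools that pass the filtering step of [1] with its default parameters.
2. The greedy assembly step of [1] has ratio $O(R/\log\Lambda)$ (Theorem 6). **Under PIH, it is thus optimal up to a constant factor, although it beats the trivial ratio $R$ by at most a logarithm.**
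3. If the search form of PIH fails, there is a 6-approximation for $\epsilon=0$ in time $f(R)\cdot\mathrm{poly}$ (Theorem 7). Unconditionally, then, any $o(R/\log R)$-approximation with such a running time implies a 6-approximation.

Section 2 states the problem and outlines the reduction. Section 3 proves the lower bound, with one combinatorial lemma deferred to Appendix A. Section 4 gives the two upper bounds, and Section 5 covers related work.

## 2 Problem Setup and Approach

### 2.1 Setup

**Problem Setting.** An instance consists of a document set $D$, the oracle's class for each document, and a pool of tasks. A task, together with its confidence thresholds, either assigns a class to a document or defers. All outputs are given in the input, whose size is $N$. This is the assembly problem on a development set from [1, Section 3].

A *cascade* $\pi$ is a sequence of tasks. A document is *resolved* by the first task that does not defer, and it goes to the oracle if all tasks defer. The accuracy $\mathrm{Acc}(\pi)$ is the fraction of documents that receive the oracle's class.

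**Cost Model.** A task call costs 1 and an oracle call costs an integer $R\ge2$. We write $\mathrm{Cost}(\pi)$ for the average cost per document. The hardness proof of [1] uses the same prices with $R=\infty$. If lengths and cache discounts change each call's price by at most a constant factor, they change approximation ratios by at most a constant factor.

**Problem Statement.** Fix a rational $\alpha\in(1/2,1)$. For rational $\epsilon\in[0,1-\alpha]$, let

$$\mathrm{OPT}_\epsilon=\min\{\mathrm{Cost}(\pi):\mathrm{Acc}(\pi)\ge1-\epsilon\},\qquad \Lambda=\min\{R,1/\epsilon\}\ge2 .$$

An *assembler with ratio* $\rho$ is a randomized algorithm that runs in time $f(R,\epsilon)N^{O(1)}$ and, with probability at least $2/3$, returns a cascade with

$$\mathrm{Acc}(\pi)\ge\alpha,\qquad \mathrm{Cost}(\pi)\le\rho(R,\epsilon)\,\mathrm{OPT}_\epsilon .$$

Here $\rho$ is computable. Throughout, $f$ denotes a computable function that may change from line to line. The choice $\epsilon=1-\alpha$ gives the usual approximation ratio, and a smaller $\epsilon$ gives the assembler an advantage in accuracy. Since $\mathrm{OPT}_\epsilon\ge1$, the empty cascade has ratio $R$.

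**Complexity Assumption.** A *2-CSP* has $k\ge2$ variables over an alphabet of size $n$ and at most $k$ binary constraints, given as tables and possibly repeated. Padding with unused variables puts instances with $k^2$ constraints in this form.

**Hypothesis (PIH [4], randomized search form).** There is a constant $\gamma>0$ such that no randomized $f(k)n^{O(1)}$-time algorithm finds, with probability $2/3$ on every satisfiable 2-CSP, an assignment satisfying a $1-\gamma$ fraction of the constraints.

From now on, PIH means this statement. It follows from the usual decision form of PIH for randomized algorithms.

### 2.2 Overview of Our Approach

The reduction has two parts.

First, we turn a 2-CSP into two families of sets, called row labels and column labels. A satisfying assignment gives $q$ sets from each family with exactly the same union, where $q$ depends only on $k$. After random thinning, any bounded number of sets whose two unions overlap noticeably reveal a good assignment. That bound can be arbitrarily larger than $q$.

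Second, we turn the sets into tasks. Tasks built from overlapping sets can protect one another from errors, as in Example 1. Without overlap, the stage at which a document leaves a cascade is almost independent of its class.

## 3 Hardness of Cascade Construction

Before assembly, [1, Section 3.2.1] filters the pool. For each task and class, it selects the lowest threshold that gives accuracy $\alpha$ on $D$. It keeps the task only if the task then resolves a $g$ fraction of $D$. The defaults are $\alpha=0.9$ and $g=0.1$.

**Theorem 1.** *Assume PIH. For every assembler with ratio $\rho$, there is a constant $c>0$ such that*

$$\rho(R,\epsilon)\ge \frac{cR}{\log\Lambda}\qquad\text{for all }R\text{ and }\epsilon .$$

*This holds even if there are two classes, the assembler may change thresholds, and it only has to handle pools that pass the filter for a fixed rational $g\in(0,2\alpha-1)$.*

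We first treat unfiltered pools, for which we set $g=0$. Section 3.5 adds the filter. Take a rational $\gamma\in(0,1)$ from PIH and fix

$$\delta=\frac{2\alpha-1-g}{2},\qquad M=3\ln\frac{12}{\delta}.$$

Fix also a rational $\kappa$ with $0<\kappa\le\delta/(48M)$ and an integer $r$ with $(1-\gamma)^r\le\kappa/4$. None of these constants depends on the 2-CSP.

### 3.1 From Constraints to Labels

A *test* is an $r$-tuple of constraints, so it reads $2r$ variables, counted with repetition. Let $q\ge k$ be a multiple of the number of tests, large enough for Lemma 3 below. Assign a test to each $i\in[q]$, using all tests equally often.

Let $F$ be a field of characteristic two with $q<|F|\le2q$. Choose distinct $\xi_1,\dots,\xi_q\in F$ and put $v_j=(1,\xi_j,\dots,\xi_j^{k-1})^\top$. Any $k$ of these vectors form a basis of $F^k$.

Let $V=F^w$, where $w$ is a multiple of $q$ with $|F|^{(w-1)k}\ge n$. Encode the $n$ values by distinct row vectors in $V^k$, so that the first coordinates of the $k$ entries are always $1,0,\dots,0$. An assignment then becomes a matrix in $V^{k\times k}$ with one row per variable.

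Let $P_i\in F^{(2r+1)\times k}$ be the matrix whose first $2r$ rows select the variables read by test $i$ and whose last row is $v_i^\top$. The set of *points* is $\Omega=[q]\times[q]\times V^{2r+1}$. There are two kinds of *labels*, each regarded as a set of $q$ points.

- A *row label* is a pair $(i,Y)$ with $Y\in V^{(2r+1)\times k}$, where the first $2r$ rows of $Y$ encode values that satisfy the constraints of test $i$. Its points are $(i,j,Yv_j)$ for $j\in[q]$.
- A *column label* is a pair $(j,y)$ with $y\in V^k\setminus\{0\}$. Its points are $(i,j,P_iy)$ for $i\in[q]$.

A matrix $X\in V^{k\times k}$ has the $q^2$ points $(i,j,P_iXv_j)$ and the $q$ *columns* $(j,Xv_j)$. It *passes test* $i$ if $(i,P_iX)$ is a row label. Call $X$ *good* if it passes more than $\kappa q/4$ tests.

A good matrix solves the search problem in PIH. Decode its rows, giving invalid rows arbitrary values. If the resulting assignment satisfies a fraction $s$ of the constraints, then $s^r>\kappa/4\ge(1-\gamma)^r$.

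Let $X^*$ encode a fixed satisfying assignment. It passes every test, and the encoding makes each $X^*v_j$ nonzero. It therefore gives $q$ row labels and $q$ column labels. Each of these two collections partitions the points of $X^*$.

**Thinning.** A label, point, or matrix *lies in* a subspace $W\subseteq V$ if all of its entries from $V$ belong to $W$. A set of labels is *evasive* if at most $4q\dim W$ of its labels lie in $W$, for every subspace $W$. We keep each label independently with probability $|V|^{-1/q}$.

**Lemma 2.** *For every $L$, and every $w$ above a computable function of $k,q,L$, the following holds with probability at least $|V|^{-2}/2$. The $2q$ labels of $X^*$ are kept, and every set of at most $L$ kept labels is evasive.*

*Proof.* The labels of $X^*$ are all kept with probability $|V|^{-2}$.

Suppose that some set of at most $L$ kept labels is not evasive. Then more than $4qs$ kept labels lie in a subspace of some dimension $s\le L$. Every label has a nonzero entry, so $s\ge1$.

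There are at most $|V|^s$ subspaces of dimension $s$, and at most $2q|F|^{(2r+1)kL}$ labels lie in each. A given set of more than $4qs$ labels is kept with probability at most $|V|^{-4s}$. Summing over $s$, subspaces, and sets bounds the probability of this event by $f(k,q,L)|V|^{-3}$. For large $w$, this is at most $|V|^{-2}/2$. ∎

For a set $S$ of labels, let $\mathrm{pts}(S)$ be the set of their points. Let $\mathrm{sh}(S)$ be the set of *shared* points, those that belong to both a row label and a column label of $S$. Call $S$ *separated* if

$$|\mathrm{sh}(S')|\le\kappa\,|\mathrm{pts}(S')|\qquad\text{for every }S'\subseteq S .$$

**Lemma 3.** *If $q$ is above a computable function of $k$, the following holds for every $w$ and every evasive set $S$, of any size. Either $S$ is separated, or some good matrix has at least $k$ of its columns in $S$.*

The proof is in Appendix A. Since $k$ columns determine a matrix, we can find the good matrix by trying all $k$-tuples of column labels in $S$.

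### 3.2 From Labels to Documents and Tasks

Let $\mathcal A$ and $\mathcal B$ be the kept row labels and column labels. Define three families of *rectangles* $\sigma\times\sigma'\subseteq\Omega^2$, one for each *role* $a\in\{1,2,3\}$:

$$\mathcal F_1=\mathcal A\times\mathcal A,\qquad \mathcal F_2=\mathcal A\times\mathcal B,\qquad \mathcal F_3=\mathcal B\times\mathcal A .$$

Suppose that $U$ is a union of rectangles of one role, $U'$ is a union of rectangles of another, and all the labels involved belong to one separated set. Then

$$|U\cap U'|\le\kappa\,|U\cup U'|. \tag{1}$$

To see this, note that in some coordinate one role uses row labels and the other uses column labels. Fix the other coordinate, apply separation to the resulting slices, and sum over slices.

**Documents.** Let $d$ be the least even integer for which $Z=2^{d+2}-1$ is at least $300q^4\Lambda/\delta$. For $0\le\ell\le d$, let $e_{a,\ell}$ be the triple with $\ell$ in position $a$ and $\ell+1$ in the other two positions. For each class $b\in\{0,1\}$, define a distribution on triples by

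$$\psi_b(e_{a,\ell})=2^\ell/Z\qquad\text{for }a\in\{1,2,3\},\quad 0\le\ell\le d,\quad \ell\equiv b\pmod 2 .$$

These weights sum to 1 for $b=0$ and to $(2^{d+1}-2)/Z$ for $b=1$. The remaining mass of $\psi_1$ goes to $(d+1,d+1,d+1)$.

The parity of a triple's minimum always equals its class. A single position, however, reveals almost nothing. Under either class,

$$\Pr[z_a=\ell]=2^\ell/Z\quad(1\le\ell\le d),\qquad \Pr[z_a=0]\le1/Z. \tag{2}$$

Indeed, if $\ell\equiv b$, the value $\ell$ comes from one triple of weight $2^\ell/Z$. Otherwise it comes from two triples of weight $2^{\ell-1}/Z$.

A random document of class $b$ consists of an independent triple $z_\omega\sim\psi_b$ for every $\omega\in\Omega^2$.

**Tasks.** There is one task for each role $a$, rectangle $Q\in\mathcal F_a$, and *level* $\ell\in\{0,\dots,d\}$. It *fires* if $z_{\omega,a}=\ell$ for some $\omega\in Q$. It then answers $\ell\bmod2$, and otherwise it defers. One further task always fires and answers 1. If $\Lambda<R$, we omit the tasks of level 0.

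In terms of confidence scores, each task always predicts its fixed answer, with confidence 1 if it fires and $3/4$ otherwise. Changing its threshold can only turn it into a *blind* stage, which always defers or always gives one fixed answer. We allow blind stages in all cascades below.

**Lemma 4.** *If the labels of $X^*$ are kept, there is a cascade of at most $3q^2(d+1)+1$ tasks that never calls the oracle. If $\Lambda=R$, it never errs. If $\Lambda<R$, it errs on a random document of either class with probability at most $\epsilon/100$.*

*Proof.* The labels of $X^*$ give $q^2$ rectangles of each role. For each role, their union is $U_0^2$, where $U_0$ is the set of points of $X^*$. Run the tasks of these rectangles in order of increasing level, and then answer 1.

Let $\ell^*$ be the least entry among the triples $z_\omega$ with $\omega\in U_0^2$. Its parity is the document's class. If all levels are present, the cascade answers $\ell^*\bmod2$. This includes the case $\ell^*=d+1$, because $d+1$ is odd.

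Omitting level 0 matters only when $\ell^*=0$, which has probability at most $3q^4/Z$. If $\Lambda<R$, then $\Lambda=1/\epsilon$ and this is at most $\epsilon/100$. ∎

### 3.3 Cascades with Separated Labels

**Lemma 5.** *Consider a sequence of at most $R$ stages whose rectangles are built from a separated set of labels. Let $\tau$ be the stage that resolves a random document, or one more than the length if none does. The distributions of $\tau$ under the two classes have total variation distance at most $\delta/2$.*

*Proof.* The value of $\tau$ is a function of the corresponding value for the sequence with its blind stages deleted. We may therefore assume that there are no blind stages.

For a prefix of $t$ stages, let $h_{\omega,a}(t)$ be the sum of $2^\ell/Z$ over those levels $\ell\ge1$ for which the prefix has a task of role $a$ and level $\ell$ whose rectangle contains $\omega$. By (2), this is the probability, under either class, that $z_{\omega,a}$ makes one of these tasks fire. Put

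$$H_a(t)=\sum_\omega h_{\omega,a}(t),\qquad H(t)=H_1(t)+H_2(t)+H_3(t).$$

Let $t^*\ge0$ be the length of the longest prefix with $H(t^*)\le M$. We omit the argument when it is $t^*$.

*The roles rarely overlap.* For $\ell\ge1$, let $U_{a,\ell}$ be the union of the rectangles of role $a$ and level at least $\ell$ in this prefix. Comparing a geometric sum with its largest term gives

$$h_{\omega,a}\le\sum_{\ell=1}^d\frac{2^\ell}{Z}\,\mathbb 1[\omega\in U_{a,\ell}]\le2h_{\omega,a}.$$

The sets $U_{a,\ell}$ shrink as $\ell$ grows. For $a\ne a'$, inequality (1) therefore gives

$$\sum_\omega\min\{h_{\omega,a},h_{\omega,a'}\}\le\sum_{\ell=1}^d\frac{2^\ell}{Z}\,|U_{a,\ell}\cap U_{a',\ell}|\le2\kappa(H_a+H_{a'}).$$

For each $\omega$, choose a role $a(\omega)$ that maximizes $h_{\omega,a}$. Summing over the three pairs of roles, we obtain

$$\sum_\omega\sum_{a\ne a(\omega)}h_{\omega,a}\le4\kappa H\le\delta/12. \tag{3}$$

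*One role at each position reveals nothing.* Run the first $t^*$ stages with two changes. Tasks of level 0 never fire, and a task of role $a$ inspects only those $\omega$ with $a(\omega)=a$. Let $\tilde\tau$ be the first stage that fires, or $t^*+1$ if none does.

This process reads one position from each triple and reacts only to values in $\{1,\dots,d\}$. By (2) and the independence of the triples, $\tilde\tau$ has the same distribution under both classes.

We have $\tau=\tilde\tau$ unless one of three events occurs.

1. A task of level 0 fires. Such tasks exist only if $\Lambda=R$, and then this has probability at most $Rq^2/Z\le\delta/12$.
2. A position $z_{\omega,a}$ with $a\ne a(\omega)$ makes a task of positive level in the prefix fire. By (3), this has probability at most $\delta/12$.
3. Stage $t^*+1$ exists, and none of the first $t^*+1$ stages fires. Some role has $H_a(t^*+1)>M/3$, so this has probability at most $\prod_\omega(1-h_{\omega,a}(t^*+1))\le e^{-M/3}=\delta/12$.

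Thus $\Pr[\tau\ne\tilde\tau]\le\delta/4$ under each class, which proves the lemma. ∎

### 3.4 Proof of Theorem 1 for Unfiltered Pools

Suppose that an assembler has $\inf_{R,\epsilon}\rho(R,\epsilon)\log\Lambda/R=0$. We use it to solve the search problem in PIH.

**Choosing the Parameters.** Given a satisfiable 2-CSP, compute $q$ from Lemma 3. The cascade of Lemma 4 has length at most $C_k\log\Lambda$, where $C_k$ is computable from $k$ and independent of $R$ and $\epsilon$. By enumeration, find $R$ and $\epsilon$ with

$$\rho(R,\epsilon)\,C_k\log\Lambda<\delta R. \tag{4}$$

Take the least permitted $w$ for which Lemma 2 holds with $L=2R$. Then $|V|^k\le f(k)\,n$.

**One Trial.** Thin the labels and build the pool. Let $m$ be its size. Form $D$ from

$$s=\lceil4\delta^{-2}(R\ln(m+3)+\ln100)\rceil$$

independent documents of each class. Run the assembler, and let $S$ be the set of at most $2R$ labels used by the first $R$ stages of its output $\pi$. Search $S$ for a good matrix.

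**Analysis.** Condition on a set of kept labels as in Lemma 2. By Lemma 4 and Markov's inequality, $\mathrm{OPT}_\epsilon\le C_k\log\Lambda$ with probability at least $0.99$.

For a sequence of at most $R$ stages, give a document the *score* $1$ if it is resolved correctly, $-1$ if it is resolved incorrectly, and $0$ otherwise. After padding with stages that always defer, there are at most $(m+3)^R$ sequences. For each of them, Hoeffding's inequality shows that the average score on $D$ exceeds its expectation by $\delta/2$ with probability at most $e^{-s\delta^2/4}$. With probability at least $0.99$, this happens for none of them.

Suppose that both events hold and that the assembler succeeds. Then $\mathrm{Acc}(\pi)\ge\alpha$, and $\mathrm{Cost}(\pi)<\delta R$ by (4). We claim that $S$ is not separated.

Suppose that it is. Let $p_b(t)$ be the probability that stage $t\le R$ resolves a document of class $b$. Each stage has a fixed answer, so Lemma 5 bounds the expected average score by

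$$\frac12\sum_t|p_0(t)-p_1(t)|\le\delta/2 .$$

The average score on $D$ is therefore at most $\delta$.

Let $u_+$, $u_-$, and $u$ be the fractions of $D$ that the first $R$ stages resolve correctly, resolve incorrectly, and leave unresolved. Then

$$2\,\mathrm{Acc}(\pi)-1\le2(u_++u)-1=(u_+-u_-)+u\le\delta+u. \tag{5}$$

Hence $u\ge\delta$. Each unresolved document pays for $R$ tasks or for the oracle, so $\mathrm{Cost}(\pi)\ge\delta R$. This contradiction proves the claim.

The set $S$ is evasive and not separated, so by Lemma 3 the trial finds a good matrix. A trial thus succeeds with probability at least $\frac12|V|^{-2}\cdot0.98\cdot\frac23\ge\frac14|V|^{-2}$. Among $8|V|^2$ independent trials, one succeeds with probability greater than $2/3$.

The numbers of trials, points, tasks, and documents are all $f(k)n^{O(r)}$. Here $r$ is a constant, while $R$ and $\epsilon$ depend only on $k$. The total time is $f(k)n^{O(1)}$, contradicting PIH. ∎

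### 3.5 Pools That Pass the Filter

Now let $0<g<2\alpha-1$. Make $\nu=\lceil2/(g(1-\alpha))\rceil$ copies of the sampled documents and of the tasks. On documents from other copies, a task predicts its fixed answer with confidence $3/4$.

Add *easy* documents, half in each class, so that they form a $g$ fraction of the collection. Duplicate documents as needed to make the counts integral. Every task classifies every easy document correctly with confidence 1.

At threshold 1, each task resolves at least a $g$ fraction of the documents. Its accuracy for each predicted class is at least

$$\frac{g/2}{g/2+1/\nu}\ge\frac1{2-\alpha}\ge\alpha .$$

At threshold $3/4$, its fixed answer has accuracy $1/(2-g)\le(1+g)/2<\alpha$. The filter therefore keeps every task, with threshold 1.

Concatenating the $\nu$ copies of the short cascade multiplies $C_k$ by $\nu$ and does not increase its error. On any one copy, the tasks of the other copies act as blind stages. If $S$ is separated, (5) thus holds on each copy. Averaging over the copies gives

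$$u\ge2(\mathrm{Acc}(\pi)-g)-(1-g)-\delta\ge2\alpha-1-g-\delta=\delta .$$

The rest of Section 3.4 is unchanged. This completes the proof of Theorem 1. ∎

## 4 Assembling a Task Cascade

### 4.1 Greedy Assembly Matches the Lower Bound

The *coverage* of a task is the fraction of $D$ that it would resolve if appended to the current cascade. The task is *admissible* if its accuracy on those documents is at least $\alpha$. The algorithm of [1, Section 3.2.2] repeatedly appends the admissible task that lowers the cost most, and stops when none lowers it. Its output has accuracy at least $\alpha$.

**Theorem 6.** *Let $B=1+1/(1-\alpha)$. On every pool and for every $\epsilon\in[0,1-\alpha]$, greedy assembly returns a cascade of cost at most*

$$R\left(3\Lambda^{-1/4}+\frac{4\,\mathrm{OPT}_\epsilon}{\log_B\Lambda}\right)=O\!\left(\frac{R}{\log\Lambda}\right)\mathrm{OPT}_\epsilon .$$

*Proof.* We measure sets of documents as fractions of $D$. Put $\theta=\Lambda^{-1/2}$, so that $\theta\ge\epsilon$ and $\theta\ge1/R$.

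If mass $u$ is unresolved, appending a task of coverage $x$ changes the cost by $u-Rx$. The algorithm therefore picks an admissible task of largest coverage, and it does not stop while that coverage exceeds $\theta$.

After at most $1/\theta$ steps, no admissible task has coverage above $\theta$. Let $U$ be the unresolved set at the first such moment, and let $u$ be its mass. Later steps only lower the cost, so the final cost is at most $1/\theta+Ru$.

Fix a cascade attaining $\mathrm{OPT}_\epsilon$. Let $\mu_t$ be the mass of $U$ resolved by its first $t$ tasks, or by all of them if it has fewer.

Consider applying its $t$th task directly to $U$. Any document that the task misclassifies is either resolved earlier by the optimal cascade or is an error of that cascade. The task thus misclassifies mass at most $\mu_{t-1}+\epsilon$. If it is inadmissible, its coverage is at most $(\mu_{t-1}+\epsilon)/(1-\alpha)$. If it is admissible, its coverage is at most $\theta$. In both cases,

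$$\mu_t+\epsilon+\theta\le B(\mu_{t-1}+\epsilon+\theta).$$

It follows that $\mu_t\le2\theta B^t$.

Take $t=\lfloor\frac14\log_B\Lambda\rfloor$. Then $\mu_t\le2\Lambda^{-1/4}$ and $t+1\le R$. Every document that the first $t$ optimal tasks leave unresolved costs the optimal cascade at least $t+1$. Hence

$$u\le\mu_t+\frac{\mathrm{OPT}_\epsilon}{t+1}\le2\Lambda^{-1/4}+\frac{4\,\mathrm{OPT}_\epsilon}{\log_B\Lambda}.$$

The theorem follows from $1/\theta\le R\Lambda^{-1/4}$ and $\mathrm{OPT}_\epsilon\ge1$. ∎

### 4.2 The Hypothesis Is Necessary

**Theorem 7.** *If PIH is false, there is an assembler with $\rho(R,0)=6$ for all $R$.*

This assembler appends a whole block of tasks at a time.

**Lemma 8.** *Suppose that PIH is false. There is a randomized $f(j)N^{O(1)}$-time algorithm with the following property. If some sequence of $j$ tasks resolves at least half of a given set $U\subseteq D$ without error, then with probability at least $1/2$ the algorithm finds a sequence of at most $j$ tasks that resolves at least a third of $U$, with accuracy at least $\alpha$ on the resolved documents.*

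*Proof.* Let $m$ be the size of the pool. In this proof, put $\gamma=(1-\alpha)/105$. Draw $K=\lceil j^2/\gamma^2\rceil$ batches, each of $s=\lceil(\ln m)/j\rceil+s_0$ independent uniform documents from $U$. Here $s_0$ is a sufficiently large computable function of $j$.

Call a batch *typical* for a sequence of $j$ tasks if, for each of its $2^j$ subsequences, the fractions resolved correctly and incorrectly are within $\gamma$ of their values on $U$. By Hoeffding's inequality, the probability that some sequence has at least $K/2$ atypical batches is at most

$$m^j\,2^K\left(2^{j+2}e^{-2s\gamma^2}\right)^{K/2}\le2^{K(j+4)/2}e^{-s_0\gamma^2K}\le0.1 .$$

*The 2-CSP.* Let $x_t$ be the fraction of $U$ resolved at step $t$ of the promised sequence. Put $w_t=\lfloor jx_t\rfloor+2$, so that $\sum_tw_t\le3j$. We try all possible values of these weights.

There is one variable for each position $t\in[j]$, ranging over the tasks. There is also one variable for each batch. It ranges over $j\times s$ tables with entries "correct," "wrong," or "defer" that, when the rows are run as a cascade,

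- make no error,
- resolve at least $0.4$ of the batch, and
- resolve at most a $w_t/j$ fraction of the batch in row $t$, for each $t$.

For each position $t$ and each batch, include $w_t$ copies of a constraint. It requires row $t$ of the table to list the outcomes of the task in position $t$ on that batch.

This instance has $f(j)$ variables and constraints, and alphabet size at most $\max\{m,3^{js}\}\le f(j)m^{O(1)}$. We have $w_t/j\ge x_t+1/j$. By Hoeffding's inequality, for large $s_0$ the promised sequence and its true tables satisfy the instance with probability at least $0.9$. Since PIH is false, we can then find, with probability $2/3$, an assignment that violates at most $3\gamma jK$ constraints.

*Decoding.* At least half of the batches take part in at most $6\gamma j$ violated constraints each. One of these batches is typical for the assigned sequence. Delete the tasks that disagree with its table.

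The deleted rows resolved at most a $6\gamma$ fraction of the batch, and all other documents keep the outcome shown in the table. On $U$, the remaining subsequence therefore errs on at most a $7\gamma$ fraction and is correct on at least a $0.4-7\gamma\ge1/3$ fraction. Its error rate on the resolved documents is at most $21\gamma\le1-\alpha$.

We find such a subsequence by testing all $2^j$ of them. The success probability is at least $0.8\cdot2/3>1/2$. ∎

*Proof of Theorem 7.* For $\epsilon>0$, return the empty cascade. For $\epsilon=0$, proceed in rounds. Apply Lemma 8 to the unresolved set for $j=1,\dots,R$, and append the first block found. Stop if no block is found or no document remains.

There are $O(\log N)$ rounds, and blocks can be checked. Repetition therefore makes all calls whose promise holds succeed together with probability at least $2/3$. Every block has accuracy at least $\alpha$, and so does the cascade.

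Let $\phi(z)$ be the least $t$ such that at most a $z$ fraction of the documents cost more than $t$ in an optimal error-free cascade. Then $\phi$ is nonincreasing and $\int_0^1\phi=\mathrm{OPT}_0$.

Consider a round that begins with unresolved mass $u$. If $\phi(u/2)<R$, the first $\phi(u/2)$ optimal tasks resolve at least half of this mass without error. The round then appends at most $\phi(u/2)$ tasks. If $\phi(u/2)\ge R$, the round costs at most $uR$, whether it appends a block or leaves the documents to the oracle. In either case it costs at most

$$u\,\phi(u/2)\le6\int_{u/3}^{u/2}\phi .$$

The next round begins with mass at most $2u/3$, so these intervals have disjoint interiors. The total cost is at most $6\,\mathrm{OPT}_0$. ∎

## 5 Related Work

We discuss cascades, decision lists, and parameterized inapproximability.

**Cascades and Ordering Problems.** The task cascade model, the filter, and the greedy algorithm are from [1]. The closest approximation results are those of Streeter [3], which build on Feige, Lovász, and Tetali [2]. The quantile accounting in Theorem 7 follows their style of analysis. We know of no earlier tight bound in terms of the oracle's price.

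**Decision Lists.** Without its oracle, a cascade is a form of decision list [7]. Hancock et al. [8] show that a shortest list consistent with every example is hard to approximate. Feldman et al. [9] show that it is NP-hard to reach accuracy noticeably above $1/2$ even when a nearly perfect list exists. Their lists grow with the input, whereas our regime requires lists of length $O(\log R)$. Our alternating levels compute a variant of Beigel's ODD-MAX-BIT function [10]. Geometric weights that cancel between neighboring levels also appear in Thaler's lower bounds for that function [11].

**Parameterized Inapproximability.** PIH was formulated in [4] and derived from the Exponential Time Hypothesis in [5]. Refutations of the latter hypothesis have recently been announced (see [6]), and we make no use of it.

Several of our tools have earlier sources. Chalermsook et al. [12] use random subsampling to remove small unwanted structures in parameterized reductions. Subspace evasiveness of random sets is used in list decoding [13]. Appendix A combines Kővári–Sós–Turán counting [14], random seeding as in bootstrap percolation [15], and the sampling argument for disjoint recovery sets of Katz and Trevisan [16]. Lemma 8 adapts the idea of sampling and splitting into batches from the reduction of maximum coverage to 2-CSP by Karthik, Lee, and Manurangsi [17].

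## 6 Conclusion

Under PIH, with unit-cost tasks and a fixed target in $(1/2,1)$, the best ratio for cascade assembly is $\Theta(R/\log\min\{R,1/\epsilon\})$, and the greedy algorithm of [1] attains it. For $\epsilon=0$, the lower bound is equivalent to PIH. A guarantee like the factor 4 for MSSC must therefore restrict the instances, for example by limiting how a task's accuracy depends on its predecessors.

The lower bound is a worst-case statement about growth in $R$. Its constant depends on the assembler and can be very small, so it does not rule out improvements at a particular price ratio. We have not determined the optimal dependence on $\alpha$, or a matching upper bound when task prices vary widely.

## Appendix A: Proof of Lemma 3

Let $S$ be evasive, and suppose that no good matrix has $k$ columns in $S$. Both properties pass to subsets, so it suffices to prove $|\mathrm{sh}(S)|\le\kappa|\mathrm{pts}(S)|$.

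Define the following constants, in order:

$$\Delta=(2r+1)k,\qquad C=64\Delta k^3,\qquad \beta=\frac{\kappa}{4C},\qquad p_0=\left(1-e^{-\beta/(64\Delta k)}\right)^k,$$

$$T=k\left\lceil \frac{k}{p_0}\right\rceil,\qquad \zeta=\frac\beta2\left(\frac{\beta}{4T}\right)^k,\qquad \lambda=\frac{\zeta}{48k^2},\qquad T'=\lceil\lambda^{-k^2}\rceil .$$

None of them depends on $q$, $w$, or $|S|$. We require

$$q\ge4k(T'k^2+1)/\zeta. \tag{6}$$

In particular, $q\ge\beta q\ge\zeta q\ge4k$.

### A.1 Three Facts

**Fact A.** *If a label lies in a subspace $W$, so do its points. If $k$ of its points lie in $W$, so does the label. Two distinct labels share fewer than $k$ points.*

The entries of a point are linear combinations of the entries of its label. Conversely, inverting a Vandermonde matrix recovers $Y$ from $k$ of the vectors $Yv_j$, and recovers $y$ from $k$ of the values $v_i^\top y$. This also shows that two labels of the same kind with $k$ common points are equal. A row label and a column label share at most one point.

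**Fact B.** *If a matrix $X$ does not lie in $W$, at most $2kq$ of its points lie in $W$. Two distinct matrices share at most $2kq$ points.*

Choose a linear functional that vanishes on $W$ but not on all entries of $X$. Applying it entrywise gives a nonzero matrix $\bar X$ over $F$. If the point with indices $(i,j)$ lies in $W$, then $v_i^\top\bar Xv_j=0$. Fewer than $k$ indices $j$ have $\bar Xv_j=0$. For every other $j$, fewer than $k$ indices $i$ satisfy the equation. For the second statement, apply the first to the difference of the matrices with $W=\{0\}$.

**Fact C.** *Let $\emptyset\ne S'\subseteq S$, and let $W$ be a random subspace with $\mathbb E\dim W\le|S'|/(16q)$. Then some label of $S'$ lies in $W$ with probability less than $1/2$.*

By evasiveness, the expected number of labels of $S'$ that lie in $W$ is at most $4q\,\mathbb E\dim W\le|S'|/4$.

A label has at most $\Delta$ entries. Fact C therefore applies when we sample the labels of $S'$ independently at rate

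$$p=\frac{1}{16\Delta q}$$

and let $W$ be the span of their entries.

### A.2 Labels Cover Many Points

We show that

$$q|S|\le2C\,|\mathrm{pts}(S)|. \tag{7}$$

Repeatedly delete a label that has at least $q/2$ points belonging to at most $C$ remaining labels each, and charge the deletion to those points. Each point is charged at most $C$ times. If every label is deleted, (7) follows.

Otherwise a nonempty set $S'$ remains. Each of its labels has more than $q/2$ points that belong to at least $C$ other labels of $S'$. Fix a label, and split these points into $k$ groups of size at least $q/(4k)$. By Fact A, each group meets at least $Cq/(4k^2)$ other labels.

Sample $S'$ at rate $p$. A given group meets no sampled label with probability at most $e^{-pCq/(4k^2)}=e^{-k}$. With probability at least $1-ke^{-k}\ge1/2$, every group has a point that lies in the span $W$ of the sample. The label then lies in $W$. This holds for every label of $S'$, contradicting Fact C.

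### A.3 Shared Points Come from Matrices

Call a matrix $X$ *heavy* if at least $\zeta q$ of its columns are in $S$. It *explains* the point $(i,j,P_iXv_j)$ if both $(i,P_iX)$ and $(j,Xv_j)$ belong to $S$. We show that at most $\beta q|S|$ shared points are explained by no heavy matrix.

Suppose that there are more. For each such point, choose a row label and a column label of $S$ that contain it, and join them by an edge. This gives a simple bipartite graph on $S$. The edges at a label correspond to distinct points of that label. Its degree is therefore at most $q$, and its neighbors have distinct indices. By repeatedly deleting vertices of degree below $\beta q$, we pass to a nonempty subgraph of minimum degree at least $\beta q$.

**Any $k$ row vertices have fewer than $\zeta q$ common neighbors.** Otherwise, choose $k$ of the common neighbors, and let $X$ be the matrix that has them as columns. Each of the row vertices $(i,Y)$ satisfies $Yv_j=P_iXv_j$ for $k$ indices $j$, so $Y=P_iX$. Each common neighbor $(j,y)$ then satisfies $P_iy=P_iXv_j$ for $k$ indices $i$, so $y=Xv_j$. Thus $X$ is heavy and explains the points of these edges, a contradiction.

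**Each row vertex has $T$ neighbors with large disjoint sets of neighbors.** Fix a row vertex $\sigma$, and choose these neighbors one at a time. Let $G$ be the union of the neighborhoods of those chosen so far, so that $|G|\le Tq$.

A column vertex with at least $\beta q/2$ neighbors in $G$ is a common neighbor of at least $(\beta q/4)^k$ ordered $k$-tuples of distinct vertices of $G$. The number of such column vertices is therefore at most

$$\zeta q\,\frac{(Tq)^k}{(\beta q/4)^k}=\frac{\beta q}{2}.$$

Some neighbor of $\sigma$ is not among them. It has more than $\beta q/2$ neighbors outside $G$, and in particular it has not been chosen before. Choose it, and reserve those neighbors for it.

**Sampling.** Sample the row vertices of the subgraph at rate $p$, and let $W$ be the span of the sample. Split each reserved set into $k$ parts of size at least $\beta q/(4k)$. With probability at least $p_0$, all $k$ parts contain a sampled vertex. In that case the corresponding column vertex lies in $W$, by Fact A.

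These $T$ events are independent because the reserved sets are disjoint. Divide them into $k$ groups of $\lceil k/p_0\rceil$ events. With probability at least $1-ke^{-k}\ge1/2$, an event occurs in every group. Then $k$ neighbors of $\sigma$ lie in $W$, and so does $\sigma$. This holds for every row vertex, contradicting Fact C.

### A.4 Heavy Matrices Overlap Little

For a heavy matrix $X$, let $Q_X$ be the union of those of its columns that belong to $S$. Then $|Q_X|\ge\zeta q^2$. We show that

$$\sum_{X\text{ heavy}}|Q_X|\le2\,|\mathrm{pts}(S)|. \tag{8}$$

Suppose not. Take an inclusion-minimal family $\mathcal X$ of heavy matrices with

$$\sum_{X\in\mathcal X}|Q_X|>2|Q|,\qquad\text{where }Q=\bigcup_{X\in\mathcal X}Q_X .$$

Let $n_X$ be the number of points of $Q_X$ that belong to no other $Q_{X'}$ with $X'\in\mathcal X$. For each $X\in\mathcal X$, minimality gives

$$\sum_{X'\in\mathcal X}|Q_{X'}|-|Q_X|\le2(|Q|-n_X).$$

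This has two consequences. First, $n_X<|Q_X|/2$, so more than $\zeta q^2/2$ points of $X$ are also points of other matrices in $\mathcal X$. Second, $\sum_{X'\in\mathcal X}|Q_{X'}|\le3|Q|$.

Let $S'$ consist of the labels of $S$ that are columns of matrices in $\mathcal X$. Then $q|S'|\ge|Q|\ge\zeta q^2|\mathcal X|/3$. Sample the matrices of $\mathcal X$ independently at rate $\lambda$, and let $W$ be the span of their entries. We have

$$\mathbb E\dim W\le k^2\lambda|\mathcal X|=\frac{\zeta|\mathcal X|}{48}\le\frac{|S'|}{16q}.$$

To contradict Fact C, it suffices to show that each $X\in\mathcal X$ lies in $W$ with probability at least $1/2$.

Fix $X$. We build $T'$ disjoint groups, each of at most $k^2$ other matrices of $\mathcal X$, such that $X$ lies in the span of each group's entries. While building a group, we choose points of $X$ and maintain the span $W_0$ of their entries, starting from $W_0=\{0\}$.

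Suppose that $X$ does not yet lie in $W_0$. By Fact B, at most $2kq$ of its points lie in $W_0$. It also shares at most $2kq$ points with each of the at most $T'k^2$ matrices used so far in any group. By (6), these exclusions cover at most $\zeta q^2/2$ points. Some point of $X$ that does not lie in $W_0$ is therefore a point of another, unused matrix of $\mathcal X$. Choose that point, and add that matrix to the group.

Each step increases $\dim W_0$. The space $W_0$ stays inside the span of the $k^2$ entries of $X$, and inside the span of the group's entries. The group is thus complete after at most $k^2$ steps.

Each group is sampled in full with probability at least $\lambda^{k^2}$, independently of the others. Hence $X$ lies in $W$ with probability at least $1-(1-\lambda^{k^2})^{T'}\ge1-1/e$. This contradiction proves (8).

### A.5 Completing the Proof

A heavy matrix $X$ has at least $k$ columns in $S$, so it is not good. It passes at most $\kappa q/4$ tests, and therefore explains at most $\kappa|Q_X|/4$ points. Combining Section A.3 with (7) and (8) gives

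$$|\mathrm{sh}(S)|\le\beta q|S|+\frac\kappa4\sum_{X\text{ heavy}}|Q_X|\le\left(2\beta C+\frac\kappa2\right)|\mathrm{pts}(S)|=\kappa\,|\mathrm{pts}(S)| .$$

This proves Lemma 3. ∎
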